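# Linear Bandits with a Hidden Subgroup of a Known Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric linear bandit, the reward parameter is fixed by a hidden group of coordinate permutations. Tran, Ta, Mandal and Tran-Thanh showed that it is useless to know only that this group lies in $\mathcal S_d$. We ask what it is worth to know that it lies in a given group $\Gamma\le\mathcal S_d$. On the Euclidean ball, we answer this for every group that acts freely, such as a group of translations. If the hidden subgroup has at most $k$ orbits, the minimax regret is $(k+\sqrt{D_k})\sqrt T$ up to powers of $\log T$. Here $D_k$ is the total dimension of the Fourier blocks in which such a subgroup can fix a nonzero vector. The best earlier bound is $\tilde O(\sqrt{kD_kT})$. Thus the price of hiding the symmetry is additive, and an unknown period costs only logarithmic factors. A polynomial-time variant adapts to the true number of orbits. We also show that the formula fails for some non-free actions, and that every primitive group other than $\mathcal A_d$ and $\mathcal S_d$ admits regret $\tilde O(d^{3/4}\sqrt T)$ when $k\le\sqrt d$.

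## 1 Introduction

The regret of a linear bandit grows with the dimension $d$ unless the parameter has further structure. Tran et al. [1] proposed hidden symmetry as such a structure: the parameter is invariant under an unknown permutation group $\mathcal G$ with at most $k$ orbits. They proved that regret $\Omega(d\sqrt T)$ is unavoidable even for $k=2$. They then obtained positive results by restricting the orbit partition of $\mathcal G$ to a small combinatorial family, such as the non-crossing partitions.

Partial knowledge of a symmetry often takes a different form. A schedule may be periodic with an unknown period. A spatial profile may repeat along an unknown lattice. A score on rankings may ignore an unknown group of relabellings. In each case the learner knows an *ambient group* $\Gamma$ of candidate transformations, and only the subgroup is hidden. The impossibility result of [1] is the case $\Gamma=\mathcal S_d$. This leads to our question: *how does the regret depend on the ambient group?*

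We work on the Euclidean ball, which is invariant under every candidate symmetry. Our contributions are as follows.

1. For every $\Gamma$, we prove a lower bound $\Omega((k+\sqrt{D_k})\sqrt T)$ (Theorem 1).
2. For every $\Gamma$ that acts freely, we match this bound up to a factor $\log^4T$, with no further dependence on $d$ and no separation assumption (Theorem 2). A variant runs in polynomial time and does not need to know $k$ (Theorem 3).
3. We give a transitive group of order $d^2/2$ whose regret is polynomially larger, so freeness cannot be dropped (Theorem 6).
4. For primitive groups, we show that the impossibility result is confined to $\mathcal A_d$ and $\mathcal S_d$. The other large primitive groups have the tight exponents $d^{3/4},d^{2/3},d^{5/8},\dots$ (Theorem 8).

All proofs are in the Appendix.

### 1.1 Related Work

**Structured linear bandits.** Free actions satisfy the cardinality condition of [1]. The algorithms there give regret of order $T^{2/3}$, or $\sqrt T$ under a known separation between the entries of the parameter. For a union of $M$ subspaces of dimension $k$ in $\mathbb R^D$, the eluder-dimension analysis of [2] gives $\tilde O(\sqrt{D(k+\log M)T})$. This is the best gap-free bound that we know for our problem. It is tight for sparsity [3, 4], but we show that its term $Dk$ can be replaced by $D+k^2$ for free actions. Chawla et al. [5] study a parameter lying in one of several disjoint subspaces, whereas fixed-point subspaces overlap.

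**Adaptive sensing.** Maiti et al. [6] obtain an additive sample complexity for best-arm identification on a union of balls in separate subspaces. We use a norm test like theirs. Castro and Tánczos [7] show gains from adaptivity for structured supports with a minimum amplitude. We also borrow precision sampling from streaming algorithms [8], and the noisy power method [9], which was applied to bandits in [10]. The use of curvature to obtain $\sqrt T$ regret from exploring and then committing is due to [11, 12].

**The hidden subgroup problem.** Our algorithm is inspired by Fourier sampling in quantum computation [13]. Decker et al. [14] extended the quantum problem from regular actions to general ones and found that it can become much harder. Theorem 6 shows a similar effect for bandits. The oracle in that literature is different from ours, and we use none of its results.

## 2 Problem Setting

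In each of $T\ge2$ rounds, the learner picks $x_t$ in the unit ball of $\mathbb R^d$ and observes $y_t=\langle x_t,\theta_\star\rangle+\eta_t$. The $\eta_t$ are independent standard Gaussians, and $\|\theta_\star\|\le1$. The regret is $\mathbf R_T=\mathbb E\sum_t(\|\theta_\star\|-\langle x_t,\theta_\star\rangle)$. We write $\Pi_S$ for orthogonal projection onto $S$, and $c,C$ for positive absolute constants. Matrices carry the Frobenius norm unless stated otherwise. The notation $\tilde O$ hides powers of $\log(dT)$.

**Ambient group.** The learner knows a group $\Gamma\le\mathcal S_d$, which acts by permutation matrices $A_g$. For $\mathcal G\le\Gamma$, let $\mathrm{Fix}_{\mathcal G}$ be its fixed-point subspace. The dimension of this subspace is the number of orbits of $\mathcal G$ on $[d]$. Define
$$\mathcal M_k=\{\mathrm{Fix}_{\mathcal G}:\mathcal G\le\Gamma,\ \dim\mathrm{Fix}_{\mathcal G}\le k\},\qquad M_k=|\mathcal M_k|.$$
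Let $\mathbf R^*_T(\Gamma,k)$ be the minimax regret when $\theta_\star$ lies in an unknown member of $\mathcal M_k$, which we assume nonempty. We call $k$ *attained* if some subgroup has exactly $k$ orbits. Decreasing $k$ to the nearest attained value does not change the problem.

The action is *free* if no element other than the identity fixes a point of $[d]$. The main example is the *regular* action of a group on itself. There $d=|\Gamma|$, and the number of orbits of $\mathcal G$ is its index.

**Fourier blocks.** Decompose $\mathbb R^d=\bigoplus_\rho W_\rho$ into isotypic components. Here $\rho$ is a real irreducible orthogonal representation of $\Gamma$, with dimension $b_\rho$ and multiplicity $a_\rho\ge1$. We identify $W_\rho$ isometrically with $\mathbb R^{a_\rho\times b_\rho}$, so that $g$ acts by $Z\mapsto Z\rho(g)^\top$. The blocks of $\theta_\star$ are denoted by $\Theta_\rho$. A vector lies in $\mathrm{Fix}_{\mathcal G}$ exactly when, for every $\rho$, the rows of its block lie in the subspace $\rho^{\mathcal G}$ fixed by $\rho(\mathcal G)$.

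## 3 A Lower Bound for Every Ambient Group

Call $\rho$ *admissible* if $\rho^{\mathcal G}\ne0$ for some $\mathcal G\le\Gamma$ with at most $k$ orbits. Set
$$W_k=\bigoplus_{\rho\text{ admissible}}W_\rho,\qquad D_k=\dim W_k .$$
Every member of $\mathcal M_k$ lies in $W_k$. For a regular action, Frobenius reciprocity gives
$$D_k=\sum_\chi\chi(1)^2,$$
where $\chi$ runs over the complex irreducible characters that occur in some transitive action of $\Gamma$ on at most $k$ points.

**Theorem 1 (Regret lower bound).** *For every $\Gamma\le\mathcal S_d$, every attained $k$ and every $T\ge k^2+D_k$,*
$$\mathbf R^*_T(\Gamma,k)\ge c\,(k+\sqrt{D_k})\sqrt T .$$

The first term is the regret when the subgroup is known. The second is the cost of finding out where the signal is.

## 4 The Case of Free Actions

For a free action, $\mathbb R^d$ is a sum of copies of the regular representation. The multiplicity of $\rho$ in one copy is $b_\rho/\dim\mathrm{End}_\Gamma(\rho)\ge b_\rho/4$. Hence $b_\rho\le4a_\rho$.

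Let $\mathcal G_\star$ be the stabiliser of $\theta_\star$ in $\Gamma$, and let $k_\star$ be its number of orbits. We have $k_\star=\sum_\rho a_\rho\dim\rho^{\mathcal G_\star}$ and $\operatorname{rank}\Theta_\rho\le\dim\rho^{\mathcal G_\star}$. Therefore
$$\sum_\rho(a_\rho+b_\rho)\operatorname{rank}\Theta_\rho\le5k_\star. \tag{1}$$

### 4.1 The Sample-Blocks-then-Commit Algorithm

The algorithm is given a sum $W$ of isotypic components that contains $\theta_\star$. Put $D=\dim W$. Each block is estimated to a *random* accuracy, so that most blocks are measured coarsely and a few finely. These estimates may be far from $\theta_\star$, but they suffice to identify its approximate symmetries.

> **Algorithm 1: Estimate$(\epsilon)$**
>
> 1. For each block $W_\rho\subseteq W$, draw $u_\rho$ uniformly from $[0,1]$ and set $\gamma_\rho^2=\epsilon^2\max\{u_\rho,1/D\}/(512L)$.
> 2. Compute an estimate $\widehat\Theta_\rho$ of accuracy $\gamma_\rho$, using Lemma 11.
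> 3. Choose a subspace $S$ by one of the following rules.
>    - *Search rule*, with $L=\log(3M_kT^2)$. Take any $S\in\mathcal M_k$ such that $\operatorname{dist}(\widehat\Theta_\rho,S\cap W_\rho)\le\gamma_\rho$ for all $\rho$. If there is none, take any $S\in\mathcal M_k$.
>    - *Averaging rule*, with $L=\log(3|\Gamma|T^2)$. Let $\mathcal H$ be the set of $g\in\Gamma$ such that $\|\widehat\Theta_\rho\rho(g)^\top-\widehat\Theta_\rho\|\le2\gamma_\rho$ for all $\rho$. Let $S$ be spanned by the eigenvectors of $\widehat A=|\mathcal H|^{-1}\sum_{g\in\mathcal H}A_g$ with eigenvalue at least $1/2$.
> 4. Pull an orthonormal basis of $S$ repeatedly, and return an estimate of $\Pi_S\theta_\star$ of accuracy $\epsilon/2$.

> **Algorithm 2: Sample Blocks then Commit**
>
> 1. Set $(\widehat\theta,\epsilon)=(0,1)$.
> 2. Call Estimate$(2^{-i})$ for $i=1,2,\dots$. When a call returns, replace $(\widehat\theta,\epsilon)$ by its output and its accuracy.
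> 3. After the first round $t$ with $t\|\widehat\theta\|^2\ge4\epsilon^2T$, abandon the current call and play $\widehat\theta/\|\widehat\theta\|$ until the end.

### 4.2 Regret Analysis

**Theorem 2 (Minimax regret of free actions).** *Let $\Gamma$ act freely. With $W=W_k$ and the search rule, Algorithm 2 satisfies*
$$\mathbf R_T\le C\,(k+\sqrt{D_k})\sqrt T\,\log^4T .$$

**Theorem 3 (Efficient and adaptive version).** *Let $\Gamma$ act freely. With the averaging rule, Algorithm 2 satisfies, for every $\theta_\star\in W$,*
$$\mathbf R_T\le C\,(k_\star+\sqrt D)\sqrt T\,\log^3(dT).$$
*Given the block coordinates, it uses $\mathrm{poly}(d,T)$ arithmetic operations and one eigendecomposition per call.*

With $W=\mathbb R^d$, Theorem 3 needs no information about the hidden subgroup. It gives $\tilde O(\sqrt{dT})$ whenever $k_\star\le\sqrt d$, and the usual $\tilde O(d\sqrt T)$ when $\theta_\star$ has no symmetry.

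Both theorems follow from two lemmas. Say that an estimator has *cost* $K\ge1$ if it always makes $N\ge1$ pulls and, for each $\epsilon\in(0,1]$, there is an event $\mathcal E$ of probability at least $1-T^{-2}$ such that:

- on $\mathcal E$, the output is within $\epsilon$ of $\theta_\star$;
- if $\epsilon^2\ge1/T$, then $\mathbb E[N\mathbf 1_{\mathcal E}]\le K/\epsilon^2$.

**Lemma 4.** *For a free action, Algorithm 1 has cost $C(D+k^2)L\log^5(DLT)$ under the search rule. Under the averaging rule, the same holds with $k_\star$ in place of $k$.*

**Lemma 5.** *With any estimator of cost $K$, Algorithm 2 has regret at most $100\sqrt{KT}$.*

**Proof sketch of Lemma 4.** A block of rank $r$ can be estimated to accuracy $\gamma$ with about $(a_\rho b_\rho+r^2(a_\rho+b_\rho)^2)/\gamma^2$ pulls. By (1), the numerators sum to $O(D+k_\star^2)$. The random accuracies add only logarithmic factors in expectation.

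Now consider a candidate symmetry that moves $\theta_\star$ by more than $\epsilon/4$. However this displacement is spread over the blocks, with probability $1-e^{-L}$ some block is measured finely enough to expose it. A union bound removes all such candidates. The surviving set $\mathcal H$ need not be a group, but it contains $\mathcal G_\star$, and this bounds the number of large eigenvalues of $\widehat A$.

### 4.3 Examples

By Theorems 1 and 2, hiding the subgroup costs only logarithmic factors exactly when $D_k$ is at most $k^2$, up to such factors. The table lists regular actions, with $k\ge2$ attained and logarithms omitted.

| Ambient group | $D_k$ | $\mathbf R^*_T/\sqrt T$ | Bound from [2] |
|---|---|---|---|
| $\mathbb Z_d$ (hidden period) | at most $k^2$ | $k$ | up to $k^{3/2}$ |
| $\mathbb Z_n^p$ with $k!\mid n$ (hidden lattice) | $\Theta_p(k^{p+1})$ | $k^{(p+1)/2}$ | $k^{(p+2)/2}$ |
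| $\mathbb F_2^n$ (hidden parities) | $d$ | $k+\sqrt d$ | $\sqrt{kd}$ |
| $\mathcal S_n$ (acting on rankings) | at most $k^{2+o(1)}$ | $k^{1+o(1)}$ | $k^{3/2}$ at $k=n$ |

For an abelian group, a character is admissible exactly when its order is at most $k$. So $D_k$ is the number of elements of order at most $k$, which gives the first three rows. For the last row, admissible characters have degree at most $k$, so $D_k\le k^{2+\alpha}\sum_\chi\chi(1)^{-\alpha}$. For each fixed $\alpha>0$, this sum is bounded uniformly in $n$ [15].

## 5 Beyond Free Actions

One might expect Theorem 2 to hold for every ambient group of polynomial order. It does not.

**Theorem 6 (Freeness is needed).** *For every power of two $d$, there is a transitive group $\Gamma\le\mathcal S_d$ of order $d^2/2$ with the following property. For every power of two $k$ with $2\le k\le cd$, and every $T\ge d\sqrt k$,*
$$\mathbf R^*_T(\Gamma,k)\ge c\,k^{1/4}\sqrt{dT}.$$

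At $k\asymp\sqrt d$, this exceeds $(k+\sqrt d)\sqrt T$ by a factor of order $d^{1/8}$. The order of $\Gamma$ still gives a useful upper bound.

**Proposition 7.** *For every $\Gamma\le\mathcal S_d$, we have $M_k\le|\Gamma|^{\lceil\log_2d\rceil}$ and*
$$\mathbf R^*_T(\Gamma,k)\le C\sqrt{d\,(k+\log(M_kT))\,T}.$$

The count is in the spirit of the Alon–Roichman theorem [16], and the regret bound is the standard one. We apply them to *primitive* groups, which are the transitive groups that preserve no nontrivial partition of $[d]$.

A *Cameron group* is a group $\mathcal A_n^p\le\Gamma\le\mathcal S_n\wr\mathcal S_p$ acting on $p$-tuples of $j$-subsets of $[n]$, where $1\le j\le n/2$. Thus $d=\binom nj^p$. We call $r=jp$ its *arity*. Arity one gives $\mathcal A_d$ and $\mathcal S_d$. Arity two includes the action of vertex permutations on the edges of a complete graph.

**Theorem 8 (Primitive groups).** *Let $\Gamma\le\mathcal S_d$ be primitive.*

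1. *If $\Gamma$ is not a Cameron group, then $\mathbf R^*_T(\Gamma,k)=\tilde O(\sqrt{dkT})$.*
2. *Let $\Gamma$ be a Cameron group of arity $r$, with $n$ sufficiently large in terms of $r$. If $(2r+2)^r\le k\le n$ and $T\ge dn$, then*
$$c_r\,d^{\frac12+\frac1{2r}}\sqrt T\le\mathbf R^*_T(\Gamma,k)\le C_r\,d^{\frac12+\frac1{2r}}\sqrt T\,\log^{3/2}T .$$
3. *If $\Gamma\notin\{\mathcal A_d,\mathcal S_d\}$ and $k\le\sqrt d$, then $\mathbf R^*_T(\Gamma,k)=\tilde O(d^{3/4}\sqrt T)$.*

## 6 Conclusion and Future Work

We determined the minimax regret on the ball, up to powers of $\log T$, for every freely acting ambient group. We also found its dependence on $d$ for the large primitive groups. We do not have a formula for every non-free action, and Theorem 6 shows that such a formula needs a further term. Our upper bounds use the ability to measure one Fourier block at a time, and we do not know which other arm sets admit the additive rate.

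## Appendix A: A Lower Bound for Every Ambient Group

Let $P$ be a random orthogonal projection on a space $V$, and let $\vartheta$ be a random vector in its range. Consider strategies that play $x_1,\dots,x_T\in V$ against the parameter $\vartheta$ and always satisfy $\sum_t\|x_t\|^2\le E$. We call $(P,\vartheta)$ *$E$-hidden* if every such strategy has
$$\Pr\Big(\sum_t\|Px_t\|^2>E/1600\Big)\le1/10 .$$

Put $\beta_0=32000$. Markov's inequality gives the following sufficient condition.

**(H)** We have $\mathbb EP\preceq I/\beta_0$. Moreover, for every such strategy, the joint law of $P$ and the transcript is within total variation $1/20$ of a law $\mathbb Q$ under which they are independent and $P$ has the same distribution.

The next lemma adapts the direct-sum arguments of [4, Chapter 24].

**Lemma 9.** *Let $V_1,\dots,V_s$ be orthogonal subspaces of $\mathbb R^d$, and let $\theta=\sum_i\vartheta_i$. Suppose that each $(P_i,\vartheta_i)$ is $(10T/s)$-hidden in $V_i$, conditionally on the other summands. Suppose also that*
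$$\mathbb E\|\vartheta_i\|^2=\mu^2\le\frac1{10s},\qquad\Pr(\|\vartheta_i\|\ge\mu/2)\ge0.6 .$$
*Then every algorithm has regret at least $T\mu\sqrt s/400$ for some realisation of $\theta$ with $\|\theta\|\le1$.*

*Proof.* Put $E=10T/s$. Call $i$ *good* if
$$\sum_t\|\Pi_{V_i}x_t\|^2\le E,\qquad\sum_t\|P_ix_t\|^2\le\frac E{1600},\qquad\|\vartheta_i\|\ge\frac\mu2,\qquad\|\theta\|^2\le10s\mu^2 .$$
The first condition fails for at most $s/10$ indices. Given the other summands, the algorithm induces a strategy in $V_i$. Modify this strategy to play $0$ from the round in which it would exceed the budget $E$. Hiddenness then shows that the first condition holds and the second fails with probability at most $0.1$. The last two conditions fail with probabilities at most $0.4$ and $0.1$. So the expected number of good indices is at least $0.3s$.

For $\|x\|\le1$ and $\theta\neq0$,
$$\|\theta\|-\langle x,\theta\rangle\ge\frac{\big\|\|\theta\|x-\theta\big\|^2}{2\|\theta\|}\ge\frac1{2\|\theta\|}\sum_i\big\|\|\theta\|P_ix-\vartheta_i\big\|^2 .$$
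For a good index $i$,
$$\sum_t\big\|\|\theta\|P_ix_t-\vartheta_i\big\|^2\ge\frac T2\|\vartheta_i\|^2-\|\theta\|^2\sum_t\|P_ix_t\|^2\ge\frac{T\mu^2}8-\frac{T\mu^2}{16}.$$
Good indices exist only when $\|\theta\|\le\sqrt{10s}\,\mu\le1$. The expected regret restricted to that event is therefore at least $0.3s\,T\mu^2/(32\sqrt{10s}\,\mu)\ge T\mu\sqrt s/400$. ∎

**Lemma 10.** *Let $v_i\in V_i$ be random unit vectors in orthogonal subspaces $V_1,\dots,V_s$. Suppose that $\mathbb E[v_iv_i^\top\mid(v_{i'})_{i'\ne i}]\preceq I/\beta$, where $\beta\ge\beta_0$ and $T\ge\beta s^2$. Then every algorithm has regret at least $cs\sqrt{\beta T}$ for some parameter of norm at most $1$ that is a multiple of a realisation of $\sum_iv_i$.*

*Proof.* Let $E=10T/s$, $\mu^2=\beta/(200E)$, $\vartheta_i=\mu v_i$ and $P_i=v_iv_i^\top$. Condition on the other summands, and let $\mathbb Q$ be the law under which the rewards are pure noise. The relative entropy of $\mathbb Q$ with respect to the true law is
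$$\frac{\mu^2}2\,\mathbb E_{\mathbb Q}\sum_t\langle x_t,v_i\rangle^2\le\frac{\mu^2E}{2\beta}=\frac1{400}.$$
Pinsker's inequality gives (H), and Lemma 9 applies. ∎

**Proof of Theorem 1.** On a ball of dimension $k\le2T$, every algorithm has regret at least $k\sqrt T/(16\sqrt3)$ for some parameter of squared norm $k^2/(48T)$ [4, Theorem 24.2]. Apply this inside a member of $\mathcal M_k$ of dimension $k$. This proves the theorem when $D_k<\beta_0$.

Otherwise, for each admissible $\rho$, fix a unit vector $w_\rho$ that is fixed by a subgroup with at most $k$ orbits. Draw $\rho$ with probability $a_\rho b_\rho/D_k$, a uniform row of its block, and a uniform $g\in\Gamma$. Let $v$ equal $\rho(g)w_\rho$ in that row and zero elsewhere. Then $v$ is fixed by a conjugate subgroup, which also has at most $k$ orbits.

The second-moment matrix of $\rho(g)w_\rho$ is symmetric and commutes with $\rho$. By irreducibility it equals $I/b_\rho$. Hence $\mathbb Evv^\top=\Pi_{W_k}/D_k$, and Lemma 10 with $s=1$ gives the bound $c\sqrt{D_kT}$. ∎

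## Appendix B: The Case of Free Actions

### B.1 Estimating one block

We use the bound $\Pr(\chi^2_f>2f+3x)\le e^{-x}$ and two subroutines. Let $F$ be a subspace of dimension $f$, and let $\gamma\le1\le x$.

*Read-out.* Pull each vector of an orthonormal basis of $F$ exactly $\lceil(2f+3x)/\gamma^2\rceil$ times. With probability at least $1-e^{-x}$, the empirical means give $\Pi_F\theta_\star$ to accuracy $\gamma$.

*Test.* If $F=0$, accept. Otherwise draw a standard Gaussian $h\in F$ and pull $h/\|h\|$ exactly $\lceil\|h\|^2/\gamma^2\rceil$ times. Multiply the mean reward by $\|h\|$, and add independent Gaussian noise to make the noise variance exactly $\gamma^2$. The result has law $N(0,\|\Pi_F\theta_\star\|^2+\gamma^2)$. Repeat this $\lceil Cx\rceil$ times, and accept if the mean square is at most $1.15\gamma^2$. By $\chi^2$ concentration, with probability at least $1-e^{-x}$ the test uses $O(xf/\gamma^2)$ pulls, accepts if $\|\Pi_F\theta_\star\|\le\gamma/4$, and rejects if $\|\Pi_F\theta_\star\|\ge\gamma/2$.

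**Lemma 11.** *Let $\Theta\in\mathbb R^{a\times b}$ be a block of $\theta_\star$, of unknown rank $r\ge0$. Let $\gamma,\delta\in(0,1]$, $n=a+b$ and $\ell=\lceil\log(4n/(\gamma\delta))\rceil$. There is a procedure that, with probability at least $1-\delta$, estimates $\Theta$ to accuracy $\gamma$ using at most $C\ell^4(ab+r^2n^2)/\gamma^2$ pulls.*

*Proof.* Maintain subspaces $U'\subseteq\mathbb R^a$ and $U''\subseteq\mathbb R^b$, both initially zero. Put
$$F=U'^\perp\otimes U''^\perp,\qquad B=\Pi_F\Theta=(I-\Pi_{U'})\Theta(I-\Pi_{U''}),\qquad\widetilde B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$
The rank of $B$ is at most $r$. For a unit vector $v\in\mathbb R^n$, each coordinate of $\widetilde Bv$ is the mean reward of a known arm in the ball.

A *sweep at level* $\lambda\le1$ draws $v_0$ uniformly from the unit sphere of $\mathbb R^n$. For $0\le t<t_1=\lceil\log_2(4\sqrt n)\rceil$, it measures $\widetilde Bv_t+\xi_t$ with $\lceil Cn\ell/\lambda^2\rceil$ pulls per coordinate, and normalises the result to obtain $v_{t+1}$. At the end it writes $v_t=(v'_t,v''_t)$, adds every $v'_t$ to $U'$, and adds every $v''_t$ to $U''$.

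*Claim.* If $\Lambda=\|B\|_{\mathrm{op}}\ge\lambda$, then with probability at least $1/3$ the sweep decreases $\|B\|^2$ by at least $\Lambda^2/32$.

To prove the claim, let $e$ be a unit eigenvector of $\widetilde B$ with eigenvalue $\Lambda$, and put $\alpha_t=|\langle v_t,e\rangle|$. With probability at least $1/2$, we have $\alpha_0\ge1/(2\sqrt n)$. Since $t_1=O(\ell)$, Markov's inequality shows that for large $C$, with probability at least $5/6$,
$$\|\xi_t\|\le\lambda/8\quad\text{and}\quad|\langle\xi_t,e\rangle|\le\lambda/(8\sqrt n)\qquad\text{for all }t<t_1 .$$
Assume both events. If $\|\widetilde Bv_t\|\le\Lambda/4$ for every $t<t_1$, then by induction
$$\alpha_{t+1}\ge\frac{\Lambda\alpha_t-\Lambda/(8\sqrt n)}{3\Lambda/8}\ge2\alpha_t .$$
This gives $\alpha_{t_1}\ge2$, which is impossible. So for some $t$, one of $\|Bv''_t\|^2$ and $\|B^\top v'_t\|^2$ exceeds $\Lambda^2/32$. Projecting out these vectors removes at least that much from $\|B\|^2$, which proves the claim.

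The procedure first tests $F$, with $x=\ell$. Then, for $q=1,2,4,\dots$, it performs $\lceil Cq\ell\rceil$ sweeps at level $\gamma/(4\sqrt q)$ and tests $F$ again. It stops at the first acceptance, or after a stage with $q\ge n$. It returns a read-out, of accuracy $\gamma/2$, on the orthogonal complement of $F$ in the block.

If $r=0$, the first test accepts. Otherwise consider the first stage with $q\ge r$. While $\|B\|>\gamma/4$, we have $\Lambda^2\ge\|B\|^2/q\ge\lambda^2$. So each sweep multiplies $\|B\|^2$ by at most $1-1/(32q)$, with conditional probability at least $1/3$. No sweep increases $\|B\|$, and $64q\ell$ successes bring it to at most $\gamma/4$. By a Chernoff bound, this happens within the stage with probability at least $1-e^{-\ell}$.

There are at most $n+4$ failure events, each of probability at most $e^{-\ell}\le\delta/(4n)$. Outside them, the procedure stops by acceptance, so its error is at most $\gamma/2+\gamma/2$. If $r\ge1$, it stops with $q<2r$.

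The first test uses $O(\ell ab/\gamma^2)$ pulls, and stage $q$ uses $O(\ell^3q^2n^2/\gamma^2)$. The read-out has dimension $O(\ell^2rn)$, so it uses $O(\ell^4r^2n^2/\gamma^2)$ pulls. ∎

### B.2 Proof of Lemma 4

**Step 1: Random accuracies.** Fix numbers $z_\rho\ge0$ with $\sum_\rho z_\rho>\epsilon^2/16$. We claim that
$$\Pr\big(z_\rho\le16\gamma_\rho^2\text{ for all }\rho\big)\le e^{-L}. \tag{2}$$
Put $\lambda=\epsilon^2/(32L)$, so that $16\gamma_\rho^2=\lambda\max\{u_\rho,1/D\}$ and $\sum_\rho z_\rho>2\lambda L$. There are at most $D$ blocks, so the terms with $z_\rho\le\lambda/D$ sum to at most $\lambda\le\lambda L$. The remaining terms sum to at least $\lambda L$, and each of them requires $u_\rho\ge z_\rho/\lambda$. This has probability $\prod(1-z_\rho/\lambda)_+\le e^{-L}$, which proves (2).

Run Lemma 11 with $\delta=1/(3DT^2)$ in each block. From now on, assume that all these runs succeed.

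**Step 2: The search rule.** The true fixed-point subspace passes the check. For $m\in\mathcal M_k$, put $z_\rho=\operatorname{dist}^2(\Theta_\rho,m\cap W_\rho)$. These numbers are deterministic and sum to $\operatorname{dist}^2(\theta_\star,m)$. If $m$ passes the check, then $z_\rho\le4\gamma_\rho^2$ for all $\rho$. By (2) and a union bound, $\operatorname{dist}(\theta_\star,S)\le\epsilon/4$, except with probability $1/(3T^2)$. Also $\dim S\le k$.

**Step 3: The averaging rule.** The triangle inequality gives $\mathcal G_\star\subseteq\mathcal H$. For $g\in\Gamma$, put $z_\rho=\|\Theta_\rho\rho(g)^\top-\Theta_\rho\|^2$. If $g\in\mathcal H$, then $z_\rho\le16\gamma_\rho^2$ for all $\rho$. By (2), except with probability $1/(3T^2)$, every $g\in\mathcal H$ satisfies $\|A_g\theta_\star-\theta_\star\|\le\epsilon/4$.

The set $\mathcal H$ is closed under inverses, so $\widehat A$ is symmetric. Hence
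$$\operatorname{dist}(\theta_\star,S)\le2\|(I-\widehat A)\theta_\star\|\le\epsilon/2 .$$
Because the action is free, the matrices $A_g$ have disjoint supports. Thus
$$\|\widehat A\|^2=d/|\mathcal H|\le d/|\mathcal G_\star|=k_\star,$$
and so $\dim S\le4k_\star$.

**Step 4: Accuracy and cost.** Under both rules $S$ contains the constant vector, so at least one pull is made. The final read-out, with $x=L$, fails with probability at most $1/(3T^2)$. Let $\mathcal E$ be the event that nothing above fails. On $\mathcal E$ the error is at most $\epsilon$.

In every block, the parameter of Lemma 11 satisfies $\ell=O(\log(DLT/\epsilon))$. Moreover, $\mathbb E\gamma_\rho^{-2}=512L(1+\log D)/\epsilon^2$. By (1),
$$\sum_\rho\Big(a_\rho b_\rho+(a_\rho+b_\rho)^2\operatorname{rank}^2\Theta_\rho\Big)\le D+25k_\star^2 .$$
The final read-out adds $O(\dim S\,(\dim S+L)/\epsilon^2)$ pulls. Combining these bounds proves the lemma. ∎

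### B.3 Proof of Lemma 5

Put $\nu=\|\theta_\star\|$ and $\zeta=\sqrt{K/T}$. If $\nu<4\zeta$, the regret is at most $2\nu T\le8\sqrt{KT}$. So assume $\nu\ge4\zeta$.

Imagine that the first $T$ calls are all run to completion, and let $\mathcal E$ be the event that they all succeed. Its complement has probability at most $1/T$ and contributes at most $2$ to the regret.

Let $\tau\le T$ be the number of exploration rounds. They cost at most $2\nu\tau$. If the algorithm commits, then $\|\widehat\theta\|\ge2\epsilon$, so on $\mathcal E$ we have $\|\widehat\theta\|\le2\nu$. The remaining rounds then cost at most
$$T\cdot\frac\nu2\left\|\frac{\theta_\star}\nu-\frac{\widehat\theta}{\|\widehat\theta\|}\right\|^2\le\frac{2\epsilon^2T}\nu\le\frac{\tau\|\widehat\theta\|^2}{2\nu}\le2\nu\tau .$$

It remains to bound $\tau$. Choose $j$ such that $\epsilon_j=2^{-j}$ satisfies $\zeta\nu/4<\epsilon_j^2\le\zeta\nu$. Then $1/T\le\epsilon_j^2\le\nu^2/4$. Let $N$ be the total number of pulls in the first $j$ calls. After these calls, $\|\widehat\theta\|\ge\nu/2$ and $\epsilon\le\epsilon_j$ on $\mathcal E$. Therefore $\tau\le N+16\epsilon_j^2T/\nu^2+1$. Since $\mathbb E[N\mathbf 1_{\mathcal E}]\le4K/(3\epsilon_j^2)$,
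$$\mathbf R_T\le4\nu\,\mathbb E[\tau\mathbf 1_{\mathcal E}]+2\le\Big(\frac{64}3+64\Big)\sqrt{KT}+6\le100\sqrt{KT}.\qquad∎$$

### B.4 Proofs of Theorems 2 and 3

A free action has $|\Gamma|\le d$. So Lemmas 4 and 5 give the regret bound of Theorem 3. The running time follows because the averaging rule examines each group element once, and the other steps use only elementary linear algebra.

For Theorem 2 we count subgroups. We use Pyber's theorem [17, Theorem 1.3], which rests on the classification of finite simple groups: *a finite group has at most $n^C$ core-free maximal subgroups of index $n$.* We may assume that $k$ is attained, so $k\le D_k$.

**Lemma 12.** *For a free action, $\log M_k\le C\log(2k)\log(2D_k)$.*

*Proof.* A subgroup with at most $k$ orbits has index at most $k$. It is therefore reached from $\Gamma$ by at most $\log_2k$ steps, each passing to a maximal subgroup with at most $k$ orbits. Consider one such step $H'<H$, with $H$ fixed.

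Let $\psi$ be a nontrivial irreducible constituent of $\mathbb C[H/H']$. It has a nonzero vector fixed by $H'$. The stabiliser of this vector is a proper subgroup of $H$ that contains both $H'$ and $\ker\psi$. By maximality, $\ker\psi\le H'$. So $\ker\psi$ is the core of $H'$ in $H$.

The indicator of an $H'$-orbit lies in $W_k$. By freeness, its $H$-translates span a copy of $\mathbb R[H/H']$. Thus $\psi$ occurs in the restriction of $W_k\otimes\mathbb C$ to $H$, which leaves at most $D_k$ choices for $\psi$. For each choice, Pyber's theorem applied to $H/\ker\psi$ leaves at most $k^{C+1}$ choices for $H'$. Hence $M_k\le(1+D_kk^{C+1})^{\log_2k}$. ∎

If $D_k>T$, Theorem 2 follows from $\mathbf R_T\le2T$. Otherwise Lemma 12 gives $L=O(\log^2T)$. The cost in Lemma 4 is then $O((D_k+k^2)\log^7T)$, and Lemma 5 completes the proof. ∎

## Appendix C: Beyond Free Actions

### C.1 Proof of Theorem 6

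**The group.** Write $d=2N$, $N=2^n$ and $k=2\kappa$, where $N\ge\beta_0\kappa$. Let $\Gamma$ consist of the maps
$$(z,\varsigma)\mapsto(z+u,\ \varsigma+l(z))$$
on $\mathbb F_2^n\times\mathbb F_2$, with $u\in\mathbb F_2^n$ and $l$ affine. This group is transitive and has order $2N^2$. We work in the space $V\cong\mathbb R^N$ of vectors of the form $(-1)^\varsigma f(z)/\sqrt2$.

Draw a uniform subspace $U\le\mathbb F_2^n$ of index $\kappa$. Independently, draw a uniform polynomial $q$ of degree at most two over $\mathbb F_2$. The maps with $u\in U$ and $l(z)=q(z+u)+q(z)$ form a subgroup with $2\kappa$ orbits. Its fixed subspace in $V$ is a stabiliser code of dimension $\kappa$. The projection onto it is $P=(\kappa/N)\Sigma$, where
$$\Sigma_{zz'}=(-1)^{q(z)+q(z')}\mathbf 1\{z+z'\in U\}.$$

The values of $q$ are four-wise independent, because a product of two affine functions can equal $1$ at a given point and $0$ at three others. Also $\Pr(z+z'\in U)\le1/\kappa$ for $z\ne z'$. Hence $\mathbb E\Sigma=I$, and every fixed matrix $Z$ satisfies
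$$\mathbb E\langle Z,\Sigma-I\rangle^2=\sum_{\{z,z'\}:\,z\ne z'}(Z_{zz'}+Z_{z'z})^2\Pr(z+z'\in U)\le\frac2\kappa\|Z\|^2. \tag{3}$$

**The likelihood ratio.** Let $E=10T$, $J=c_0\sqrt\kappa$ and $\omega=J/E$, where $c_0\le1$ is a small constant. Given $P$, draw $\vartheta\sim N(0,\omega\Sigma)$. Under $\mathbb Q$, draw instead $\vartheta\sim N(0,\omega I)$, independently of $P$. We verify (H).

Condition on the strategy's random seed, and let $(X,y)$ be its design matrix and rewards. Integrating out $\vartheta$ shows that the density of the transcript is the $N(0,I+\omega X\Sigma X^\top)$ density evaluated at $y$. This holds even though $X$ depends on $y$. Define
$$G=I+\omega XX^\top,\quad B=\sqrt\omega\,G^{-1/2}X,\quad h=G^{-1/2}y,\quad w=B^\top h,\quad F=B(\Sigma-I)B^\top .$$
The likelihood ratio $\mathcal L$ of the true law with respect to $\mathbb Q$ satisfies
$$2\log\mathcal L=-\log\det(I+F)+h^\top\big(I-(I+F)^{-1}\big)h .$$
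When $\|F\|\le1/2$, this gives
$$2\log\mathcal L\ge-\operatorname{tr}F+h^\top Fh-2\|Fh\|^2. \tag{4}$$

We always have $\|B\|^2\le\omega E=J$. Under $\mathbb Q$, the posterior of $\vartheta$ has mean $\sqrt\omega\,w$ and covariance $\omega(I-B^\top B)$. The law of total variance therefore gives $\mathbb E_{\mathbb Q}\|w\|^2=\mathbb E_{\mathbb Q}\|B\|^2\le J$. So $\|w\|^2\le100J$ with $\mathbb Q$-probability at least $0.99$.

Fix such a transcript. Under $\mathbb Q$ it is independent of $\Sigma$. Applying (3) entry by entry gives
$$\mathbb E\big[\|F\|^2+(\operatorname{tr}F)^2+(h^\top Fh)^2+\|Fh\|^2\big]\le\frac2\kappa\big(2\|B\|^4+\|w\|^4+\|B\|^2\|w\|^2\big)\le Cc_0^2 .$$
For small $c_0$, the sum inside the expectation is at most $10^{-4}$ with probability at least $0.99$. In that case (4) gives $\mathcal L\ge0.98$. The total variation distance is thus $\mathbb E_{\mathbb Q}(1-\mathcal L)_+\le0.04$. Since $\mathbb EP=(\kappa/N)I$, condition (H) holds.

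**The regret.** Put $\mu^2=\omega N$, which is at most $1/10$. Then $\|\vartheta\|^2/\mu^2$ has law $\chi^2_\kappa/\kappa$. We have $\Pr(\chi^2_\kappa\ge\kappa/4)\ge0.6$, by direct calculation for $\kappa\le2$ and by the Chernoff bound for $\kappa\ge3$. Lemma 9 with $s=1$ gives regret at least $T\mu/400\ge ck^{1/4}\sqrt{dT}$. ∎

### C.2 Proof of Proposition 7

Let $\mathcal G\le\Gamma$, and let $U$ be a subspace of $\mathrm{Fix}_{\mathcal G}^\perp$. The average of $A_g$ over $\mathcal G$ is the projection onto $\mathrm{Fix}_{\mathcal G}$. So some $g\in\mathcal G$ has $\operatorname{tr}(\Pi_UA_g\Pi_U)\le0$. Let $U'$ be the subspace of $U$ fixed by $g$. The trace is at least $2\dim U'-\dim U$, so $\dim U'\le\frac12\dim U$.

Start from $U=\mathrm{Fix}_{\mathcal G}^\perp$ and repeat. This produces $\lceil\log_2d\rceil$ elements whose common fixed subspace is $\mathrm{Fix}_{\mathcal G}$, which proves the count.

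For the regret bound, pull each coordinate vector $N$ times to obtain $\theta_\star+\xi$. Let $\widehat\theta$ be a nearest point in the union of $\mathcal M_k$. Then $\|\widehat\theta-\theta_\star\|^2\le2\langle\xi,\widehat\theta-\theta_\star\rangle$. So with probability at least $1-T^{-2}$,
$$\|\widehat\theta-\theta_\star\|^2\le4\max_{m\in\mathcal M_k}\|\Pi_{m+\mathbb R\theta_\star}\xi\|^2\le\frac{8(k+1)+12\log(M_kT^2)}N .$$
This gives an estimator of cost $Cd(k+\log(M_kT))$, and Lemma 5 applies. ∎

### C.3 Proof of Theorem 8

**Upper bounds.** We use Maróti's sharpening of Cameron's theorem [18, Theorem 1.1], which also rests on the classification: *a primitive group of degree $d$ is a Cameron group, is one of four Mathieu groups, or has order less than $d^{1+\lfloor\log_2d\rfloor}$.* Together with Proposition 7, this proves part 1.

A Cameron group has order at most $(n!)^pp!$, so $\log M_k=O(n\log^3d)$. The inequality $d\ge(n/j)^r$ gives $n\le rd^{1/r}$, and hence the upper bound in part 2. If $r\ge2$, then $d\ge\binom n2$, so $n\le2\sqrt d$. Together with part 1, this proves part 3.

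**Lower bound for $r=1$.** Take $s=\lfloor d/\beta_0\rfloor$ disjoint sets of $\beta_0$ coordinates, and choose one coordinate from each, uniformly and independently. The stabiliser of the chosen set in $\mathcal A_d$ has at most four orbits. Lemma 10 gives regret at least $cd\sqrt T$.

**Lower bound for $r\ge2$.** We hide a matching. View each coordinate as an *edge*, meaning a subset of $[n]\times[p]$ with $j$ elements in each of the $p$ layers. Let $s=\lfloor n/(2j)\rfloor$, and fix $s$ *anchors* in the first layer. Let $V_i$ be spanned by the edges that contain anchor $i$ and no other anchor. Draw uniformly a tuple of pairwise disjoint edges, one from each $V_i$, and let $v_1,\dots,v_s$ be their coordinate vectors.

Given the other edges, the $i$-th is uniform over
$$\beta=\binom{n'-1}{j-1}\binom{n'}j^{p-1}$$
choices, where $n'=n-(s-1)j\ge n/2$. For large $n$, we have $\beta\ge c_rn^{r-1}\ge\beta_0$. Also $\beta s\le d$, so $\beta s^2\le dn\le T$. Since $d\le n^r$, Lemma 10 gives regret at least
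$$cs\sqrt{\beta T}\ge c_r\sqrt{n^{r+1}T}\ge c_r\,d^{\frac12+\frac1{2r}}\sqrt T .$$

It remains to check that $\sum_iv_i$ is fixed by a subgroup of $\Gamma$ with at most $k$ orbits. Let $H\le\mathcal S_n^p$ be the stabiliser of the matching. Given any edge, list its $r$ elements layer by layer. Label the unmatched elements $0$. Give the others labels in $[r]$, so that two labels agree exactly when the elements lie in the same matching edge.

The group $H$ can permute the matching edges, the elements of one matching edge within a layer, and the unmatched elements within a layer. So edges with the same list of labels lie in the same orbit, and $H$ has at most $(r+1)^r$ orbits. The subgroup $H\cap\mathcal A_n^p\le\Gamma$ has index at most $2^p\le2^r$ in $H$. It therefore has at most $(2r+2)^r\le k$ orbits. ∎
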